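# Which Prediction Losses Let a Recurrent JEPA Keep Integrating Across Fixations?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent joint embedding predictive architecture (R-JEPA) learns by predicting its own next state, so its target is built from the memory that is being trained. We ask for which losses such a network keeps a correct memory once it has one. We study hidden Markov scenes with at least three states and encoders whose state is a probability vector. Learning is gradient flow with a stop-gradient and an optimal predictor, under a smoothness assumption. Among smooth distances between probability vectors, the Bayes filter is never linearly unstable if and only if the loss is the Kullback–Leibler divergence, weighted by a monomial of total degree at most one in the target. For plain cross-entropy, learning near the filter is, to first order, gradient descent on the information that the network has forgotten about the next patch. Square error and cosine distance fail. Given bounds on the derivatives of the embedding, we construct one scene on which both losses drive the memory of a leaky integrator close to zero, for every embedding within those bounds and in any dimension. On the same scene, cross-entropy converges from zero memory to the Bayes filter.

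## 1 Introduction

A single fixation says little about a scene. An observer has to combine each new image patch with the earlier ones, and for a hidden Markov scene the optimal way to do so is the Bayes filter. Velarde and Parra [1] proposed that a recurrent network can learn to integrate without labels. Their R-JEPA predicts its own representation at the next fixation and passes no gradient through that target. The architecture allows any distance between prediction and target. Following [2], they analyze representational collapse for the square error, and they treat the cosine distance as equivalent for that purpose.

Much is known about the stop-gradient. Tang et al. [3] showed that, with an optimal predictor, it prevents collapse of linear encoders and performs a spectral decomposition of symmetric Markov chains. Ni et al. [4] extended non-collapse to linear encoders of a truncated history, and showed that self-predictive history representations are stationary points. Arbel et al. [5] determined the stable equilibria for nonlinear encoders of two views, with square error and a linear predictor. Mikulasch and Zenke [6] interpreted stop-gradient prediction as distribution matching and proved identifiability results. Huang [7] related probabilistic JEPAs to hidden Markov models. A cross-entropy between successive beliefs appears there and, with labels, in [8].

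These works do not determine whether the Bayes filter is *stable* when the target is itself recurrent. An error in the memory then changes both the prediction and the target, and learning may confirm the error instead of correcting it. Non-collapse does not exclude this, because a network that forgets the past still represents the current patch. To our knowledge, it has not been asked which distances exclude it.

This paper makes three theoretical contributions, in the setting of Section 2. First, we identify what cross-entropy minimizes near the Bayes filter (Theorem 1). Second, we classify all distances that keep the filter linearly stable, for three or more hidden states (Theorem 2). Third, we construct a scene on which the two losses of [1] erase the memory of a leaky integrator, uniformly over embeddings with given derivative bounds (Theorem 3).

## 2 Methods

### 2.1 Scenes and the ideal observer

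Let $\Delta$ be the set of strictly positive probability vectors in $\mathbb R^n$. Its tangent space is $V=\{v:\sum_i v_i=0\}$ and its center is $o$. Products, quotients, exponentials and logarithms of vectors are componentwise. Bayes' rule is
$$B(q,\ell)=q\ell/\langle q,\ell\rangle .$$

A *scene* consists of finitely many fixations. As in [1], the scan path is given to the network. It is drawn from a finite set and may be correlated with the hidden state. All objects below may depend on the scan path and on the time $t$. Conditional quantities are also conditional on the scan path.

The hidden state $z_t\in\{1,\dots,n\}$ is a Markov chain with initial law $b_0\in\Delta$ and transition matrix $P$, where $P\Delta\subset\Delta$. The scene is *static* if $P=I$. Given the hidden states, the patches are independent. When $z_t=i$, the patch $x_t$ has a continuous density $\ell_{x,i}>0$ with respect to a finite measure $\mu$ on a compact set. The ideal observer holds the posterior
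$$b_t=B(Pb_{t-1},\ell_{x_t}).$$

### 2.2 R-JEPA with an optimal predictor

The encoder has state $p_t\in\Delta$, for instance a softmax of its context vector:
$$p_0=b_0,\qquad p_t=C(p_{t-1},x_t;\theta),\qquad h_t=F(p_t).$$
The map $C$ is smooth in $(p,\theta)$, with derivatives continuous in $x$. It contains the ideal observer: $C(p,x;\theta^*)=B(Pp,\ell_x)$ for some $\theta^*$. The map $F$ is a smooth embedding, so we may write the predictor as a function $G(p_t)$.

Our simplest encoder is the time decay unit of [1] on a static scene:
$$c_0=0,\qquad c_t=\tau c_{t-1}+\log\ell_{x_t},\qquad p_t=B(b_0,e^{c_t}).\tag{1}$$
Its trainable parameter is $\tau$. At $\tau=0$ it has no memory, and at $\tau=1$ it is the ideal observer.

Write $d(p,g)$ for the loss when the target state is $p$ and the prediction is $g$. If predictions lie in $F(\Delta)$, we absorb $F$ into $d$. We then call $d:\Delta\times\Delta\to[0,\infty)$ a *distance* if:

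1. it is smooth and $d(p,p)=0$;
2. the Hessian of $d(p,\cdot)$ at $p$ is positive definite;
3. $p_k\to p\in\Delta$ and $d(p_k,q_k)\to0$ imply $q_k\to p$.

Symmetry is not required. An example is $\mathrm{KL}(p\|q)=\sum_i p_i\log(p_i/q_i)$, which gives the same updates as cross-entropy. Section 5 also allows predictions outside $F(\Delta)$.

As in [3, 5], the predictor is kept optimal while the encoder follows the expected stop-gradient update:
$$\dot\theta=f(\theta)=-\sum_t\mathbb E\;\partial_2d\big(p_{t+1},G(p_t)\big)\big[DG(p_t)\,\partial_\theta p_t\big].\tag{2}$$
Here $\partial_\theta p_t$ is the exact sensitivity. For (1) the state Jacobian is diagonal, so the forward recursion of [1] computes it exactly. We do not use that recursion for other encoders.

We call a scene and encoder *regular* if two conditions hold at each step where $p_t$ depends on $\theta$. They are required for $\theta$ near $\theta^*$ and $p$ near the support of $b_t$.

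* **(R1)** There is a smooth map $\beta(\theta,p)\in\Delta$ with $\beta(\theta,p_t)=\mathbb E[b_t\mid p_t]$ and $\beta(\theta^*,p)=p$.
* **(R2)** The function $g\mapsto\int\langle P\beta(\theta,p),\ell_x\rangle\,d(C(p,x;\theta),g)\,\mu(dx)$ has a unique minimizer, smooth in $(\theta,p)$. This minimizer is $G(p)$.

Condition (R1) is a real restriction. It excludes, for example, decoding a discrete history from an infinitesimal splitting of states. We verify regularity for our counterexamples.

## 3 Result: Cross-entropy descends the information that the encoder forgets

### 3.1 Linearization at the ideal observer

For a belief $q$ and a likelihood $\ell$, put $m_x=\langle q,\ell_x\rangle$ and $b^x=B(q,\ell_x)$. Let $g(q)$ minimize $\int m_x\,d(b^x,g)\,\mu(dx)$. Where $g$ is unique and smooth, define for $v,v'\in V$
$$Q_{q,\ell}(v',v)=-\int\langle v,\ell_x\rangle\,\partial_2d(b^x,g(q))\big[Dg(q)v'\big]\,\mu(dx).$$
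Let $u_j=\partial p_t/\partial\theta_j$ at $\theta^*$, and let $\tilde u_j=u_j-\mathbb E[u_j\mid b_t]$. This is the part of a perturbation that the predictor cannot absorb.

**Lemma 1.** *For a regular scene and encoder, $f(\theta^*)=0$. If $g$ is smooth near the support of $Pb_t$ at each contributing step, then*
$$\partial_jf_i(\theta^*)=-\sum_t\mathbb E\,Q_{Pb_t,\ell}(P\tilde u_i,P\tilde u_j).$$

The lemma shows where recurrence enters. For the square error, $g=\int m_xF(b^x)\,\mu(dx)$. Its derivative is $Dg\,v=a+a'$, where $a$ comes from the probabilities $m_x$ and $a'$ from the targets $F(b^x)$. Then
$$Q(v,v)=|a|^2+\langle a,a'\rangle .$$
If the target depended only on the patch, $a'$ would vanish and $Q$ would be nonnegative. With a recurrent target, the cross term can have either sign.

### 3.2 Two losses with an information-theoretic meaning

**Theorem 1.** *Assume (R1).*

*(a) For $d=\mathrm{KL}$,*
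$$f(\theta)=-\nabla_\theta\sum_t I(x_{t+1};x_{1:t}\mid h_t)+O(|\theta-\theta^*|^2).$$
*In particular, $\theta^*$ is exponentially stable whenever this sum has a positive definite Hessian there.*

*(b) Suppose instead that the predictor outputs the conditional density of $h_{t+1}$ given $h_t$, and that the loss is the negative log-density of the target. At each step where this density exists and is jointly smooth in $(\theta,h_t,h_{t+1})$, the contribution to the update is*
$$-\nabla_\theta I(z_{t+1};x_{1:t}\mid h_t)+O(|\theta-\theta^*|^2),$$
*for every embedding $F$.*

The proofs of the lemma and the theorem are in Appendix A. Part (a) says that the network locally learns to retain what predicts the next patch, although it has no decoder for patches. The identity behind it is Fisher's identity from the EM algorithm [9], with the stop-gradient playing the role of the E-step. In part (b), the network locally learns to retain what predicts the hidden state, although it has no labels.

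## 4 Result: Only a weighted Kullback–Leibler divergence preserves integration

### 4.1 Classification of distances

We say that a distance *preserves integration* if, for every regular scene and encoder with $n$ hidden states, $Df(\theta^*)$ has no eigenvalue with positive real part. This is the notion of stability used in [5].

**Theorem 2.** *Let $n\ge3$. A distance preserves integration if and only if*
$$d(p,q)=\kappa_0\Big(\prod_{i=1}^n p_i^{\alpha_i}\Big)\mathrm{KL}(p\|q),\qquad\kappa_0>0,\quad\alpha\in\mathbb R^n,\quad\sum_i\alpha_i\le1.\tag{3}$$
*For every other distance there is a regular static scene with three fixations on which the encoder (1) has $f(1)=0$ and $f'(1)>0$.*

The proof is in Appendices B and C. No distance in (3) is symmetric, by Lemma 4 there. Since $d$ includes the embedding, the theorem covers any coding of beliefs in which the loss is a distance.

The Kullback–Leibler divergence has many axiomatic characterizations, for instance through data processing [10] or functoriality [11]. The hypothesis here is dynamical, and it admits the additional weights in (3). As in [10], two states are exceptional. For $n=2$ and $d=\frac12|p-q|^2$, write $b^x-q=\sigma_xv$. Then $Q(v,v)=|v|^2\langle v,v/q\rangle\int m_x\sigma_x^2\,\mu(dx)\ge0$.

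### 4.2 A worked example

Take $q=(\frac12,\frac14,\frac14)$ and a binary patch with $\ell_1=(0.7,0.1,0.5)$ and $\ell_0=\mathbf 1-\ell_1$. The posteriors are $b^1=(0.7,0.05,0.25)$ and $b^0=(0.3,0.45,0.25)$. For $v=(3,2,-5)$ we have $\langle v,\ell_1\rangle=-0.2$ and $\langle v,b^1-b^0\rangle=0.4$.

Cross-entropy gives $Q(v,v)=0.16$. The square error $\frac12|p-q|^2$ gives $Q(v,v)=-0.08$. So if earlier fixations supply weak evidence along $v$, the square error amplifies a small leak in the memory, while cross-entropy repairs it.

## 5 Result: Square error and cosine distance can erase memory without collapse

Theorem 2 chooses the scene after the embedding, whereas a network learns its embedding after seeing the scene. The theorem is also local. We now address both points.

Fix a closed ball $U\subset\Delta$ centered at $o$, and fix $L\ge1$. Let $\mathcal F$ be the set of smooth embeddings $F:\Delta\to\mathbb R^K$, with $K$ arbitrary, such that

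* the derivatives of orders one to four have norm at most $L$ on $U$;
* $\|DF(o)\|\ge1/L$.

The *square error* is $\frac12|h-\hat h|^2$, with $\hat h$ ranging over $\mathbb R^K$. For embeddings with $|F|\equiv1$, the *cosine distance* is $1-\langle h,\hat h\rangle$, with $\hat h$ ranging over the unit sphere.

**Theorem 3.** *Let $n\ge3$ and $0<\eta<1$. There are a constant $\varrho>0$ and one static scene with three fixations, depending only on $n,U,L,\eta$, on which the encoder (1) behaves as follows.*

*(a) For every $F\in\mathcal F$, under square error or cosine distance,*
$$\tau f(\tau)\le-\varrho(1-\tau)\qquad\text{for }\eta\le|\tau|\le1.$$
*Every trajectory starting in $[-1,1)$ therefore reaches $[-\eta,\eta]$ in finite time and stays there. This holds even if $F$ changes within $\mathcal F$ during training.*

*(b) Under $d=\mathrm{KL}$,*
$$f(\tau)\ge\varrho(1-\tau)\qquad\text{for }0\le\tau\le1.$$
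*Every trajectory starting in $[0,1)$ therefore converges exponentially to the ideal observer.*

The proof is in Appendix D. In case (a), a network initialized without memory, as in [1], never acquires more than $\eta$ of it. A network initialized just below the ideal observer loses almost all of it. The representation does not collapse, since $F$ remains injective and each new patch enters (1) with full weight.

## 6 Conclusion

With a recurrent target, the choice of loss can decide whether a network integrates or forgets. In our setting, a distance keeps the Bayes filter linearly stable on all regular scenes exactly when it has the form (3).

The guarantees have limits. Theorem 1 is local. Part (a) needs the loss to act on calibrated beliefs, and part (b) needs a transition density. The scene in Theorem 3 is constructed from weak evidence and rare events, so its rate $\varrho$ is small, and we make no claim about natural movies. Encoders whose state carries more than a belief, and predictors that lag behind the encoder, are not covered.

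## Appendix A. Proof of Lemma 1 and Theorem 1

### A.1 An exact expression for the update

Put $e_t=b_t-\beta(\theta,p_t)$. Given the history, the next patch has density $\langle Pb_t,\ell_x\rangle$. Condition (2) on the history and subtract the first-order condition for the minimizer in (R2). This gives
$$f(\theta)=-\sum_t\mathbb E\int\langle Pe_t,\ell_x\rangle\,\partial_2d\big(C(p_t,x;\theta),G\big)\big[DG\,\partial_\theta p_t\big]\,\mu(dx).\tag{4}$$
All states lie in compact sets, so we may differentiate under expectations. At $\theta^*$ we have $e_t=0$, hence $f(\theta^*)=0$. Also,
$$\partial_je_t=-u_j-\partial_{\theta_j}\beta(\theta^*,b_t).$$
For every smooth $\phi$, $\mathbb E[e_t\phi(p_t)]=0$. Differentiating at $\theta^*$ gives $\mathbb E[\partial_je_t\mid b_t]=0$. Therefore
$$\partial_je_t=-\tilde u_j.\tag{5}$$

Now differentiate (4), using $G(p)=g(Pp)$ at $\theta^*$. Only the derivative of $e_t$ contributes, and we get $-\sum_t\mathbb E\,Q(Pu_i,P\tilde u_j)$. The coefficients of $Q$ depend only on $b_t$, so we may replace $u_i$ by $\tilde u_i$. This proves Lemma 1. ∎

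### A.2 Cross-entropy

For $d=\mathrm{KL}$ the minimizer is the mean of the targets. Thus (R2) holds and $g(q)=q$. Since $\partial_2\mathrm{KL}(b\|q)[v]=-\langle b/q,v\rangle$,
$$Q_{q,\ell}(v',v)=\int\frac{\langle v,\ell_x\rangle\langle v',\ell_x\rangle}{m_x}\,\mu(dx).$$
The information $I(x_{t+1};x_{1:t}\mid h_t)$ is the expected divergence between the densities $\langle Pb_t,\ell_x\rangle$ and $\langle P\beta,\ell_x\rangle$. It equals
$$\tfrac12\,\mathbb E\int\frac{\langle Pe_t,\ell_x\rangle^2}{\langle Pb_t,\ell_x\rangle}\,\mu(dx)+O(|\theta-\theta^*|^3).$$
By (5), its gradient at $\theta^*$ is zero and its Hessian is $\mathbb E\,Q(P\tilde u_i,P\tilde u_j)$. Lemma 1 now gives part (a).

### A.3 Prediction of a density

Changing $F$ multiplies the density by a factor that depends only on the target. This leaves the update unchanged, so take $F$ to be the identity. Let $\rho(\cdot\mid p)$ be the density of $C(p,x;\theta)$ when $x$ has density $\langle P\beta,\ell_x\rangle$. The update of $\theta_i$ is the expectation of
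$$S=D_p\log\rho(p_{t+1}\mid p_t)[\partial_ip_t].$$

Write $\vartheta=\theta-\theta^*$. Given the history, the true density of the patch relative to $\langle P\beta,\ell_x\rangle$ is
$$1+\frac{\langle Pe_t,\ell_x\rangle}{\langle P\beta,\ell_x\rangle}=1+\Big\langle\frac{Pe_t}{Pb_t},\,C(p_t,x;\theta)\Big\rangle+O(|\vartheta|^2),$$
uniformly in $x$. The density $\rho$ is smooth and compactly supported, so $\int|S|\rho$ is bounded and $\int S\rho=0$. Its mean at $\theta^*$ is $Pp$, so $\int p'S\rho\,dp'=Pu_i+O(|\vartheta|)$. By (5),
$$\mathbb ES=-\sum_j\vartheta_j\,\mathbb E\Big\langle\frac{P\tilde u_j}{Pb_t},P\tilde u_i\Big\rangle+O(|\vartheta|^2).$$
The matrix in this sum is the Hessian at $\theta^*$ of $\mathbb E\,\mathrm{KL}(Pb_t\|P\beta)=I(z_{t+1};x_{1:t}\mid h_t)$, whose gradient vanishes there. This proves part (b). ∎

## Appendix B. A scene with three fixations

### B.1 Construction

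Fix $q\in\Delta$, a nonzero $v\in V$, and a small $\epsilon>0$. Put $w=v/q$. The derivative of $c\mapsto B(q,e^c)$, at a point with value $p$, is $J_pw=p(w-\langle p,w\rangle\mathbf 1)$. In particular, $J_qw=v$.

Let $\varphi$ be the probability density proportional to $\exp(-1/(4-s^2))$ on $(-2,2)$, and zero elsewhere. It is smooth and log-concave. The hidden state is static with law $q$, and there are three patches:

1. A sign $\xi=\pm1$, with uniform base measure and $\log\ell_\xi=c_1^\xi:=\epsilon\xi w-A_1$.
2. A number $s\in[-2,2]$, with base measure $\varphi(s)\,ds$ and $\log\ell_s=\epsilon sw-A_2$.
3. A binary patch with likelihoods $\ell_0,\ell_1$, where $\ell_0+\ell_1=\mathbf 1$.

The normalizing vectors $A_1,A_2$ are $O(\epsilon^2)$. In the encoder (1), the states $p_0$ and $p_1$ do not depend on $\tau$. So only the prediction made from $p_2$ contributes to $f$.

The state $p_2$ determines, and is determined by, $y=\tau\xi+s$. We have
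$$c_2=\epsilon yw-\tau A_1-A_2,\qquad\partial_\tau c_2=c_1^\xi,\qquad b_2=B\big(p_2,e^{(1-\tau)c_1^\xi}\big).$$
The joint density of $(z,\xi,y)$ is $\frac12q_z\,\varphi(y-\tau\xi)\exp\big(c_2+(1-\tau)c_1^\xi\big)_z$. Summing over $\xi$ gives
$$\beta=B(p_2,e^{\chi}),\qquad e^{\chi}=\sum_\xi\omega_\xi(y)\,e^{(1-\tau)c_1^\xi},\qquad\omega_\xi(y)=\frac{\varphi(y-\tau\xi)}{\varphi(y-\tau)+\varphi(y+\tau)}.\tag{6}$$

For $0<|\tau|<2$, the denominator is positive on $|y|<2+|\tau|$, and $\omega_\xi$ is locally constant where $|y|>2-|\tau|$. Thus $\omega_\xi$ extends smoothly to all $y$. At $\tau=0$ it equals $\frac12$. By log-concavity, $\omega_+'\ge0$ when $\tau\ge0$.

To extend (6) to all $p\in\Delta$, choose $\zeta\in V$ with $\langle\zeta,w\rangle=1$ and set $y=\epsilon^{-1}\langle\zeta,\log(p/q)+\tau A_1+A_2\rangle$. At $\tau=1$ we have $\chi=0$, so (R1) holds.

### B.2 A negative direction gives an instability

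Call the third patch *well posed* at $q$ if the minimizer of the expected loss stays unique and smooth under small changes of the targets $b^x$ and probabilities $m_x$.

**Lemma 2.** *If the third patch is well posed at $q$ and $Q_{q,\ell}(v,v)<0$, then for small $\epsilon$ the scene is regular and $f'(1)>0$.*

*Proof.* Since $b_2=q+O(\epsilon)$ uniformly, (R2) holds. At $\tau=1$ we have $u=J_{b_2}c_1^\xi$, so $\tilde u=\epsilon(\xi-\mathbb E[\xi\mid b_2])J_{b_2}w$. By Lemma 1,
$$f'(1)=-\epsilon^2\,\mathbb E\big[\mathrm{Var}(\xi\mid b_2)\,Q_{b_2,\ell}(J_{b_2}w,J_{b_2}w)\big].$$
For small $\epsilon$ the last factor is negative. The variance is positive when $|y|<1$. ∎

### B.3 Rare patches

For a positive vector $r$ and small $\delta>0$, the *rare patch* has $\ell_1=\delta r$ and $\ell_0=\mathbf 1-\delta r$. For every distance it is well posed when $\delta$ is small, locally uniformly in $q$.

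To see this, choose a compact convex neighborhood of $q$ on which $d(q,\cdot)$ has a positive definite Hessian. Consider $(1-m)\,d(p^0,g)+m\,d(p^1,g)$, with $m$ small, $p^0$ near $q$, and $p^1$ in a compact set. By property 3 of a distance, this is bounded away from zero outside the interior of the neighborhood. It is small at $g=p^0$, and has a positive definite Hessian on the neighborhood. So the minimizer is unique. By the implicit function theorem it is smooth up to and including $m=0$, where it equals $p^0$.

In particular, $g(q)\to q$ and $Dg(q)\to I$ as $\delta\to0$.

## Appendix C. Proof of Theorem 2

### C.1 The weighted divergences

Let $d(p,q)=p^\alpha\,\mathrm{KL}(p\|q)$, where $p^\alpha=\prod_ip_i^{\alpha_i}$, and put $\bar\alpha=\sum_i\alpha_i$. The minimizer is the weighted mean
$$g=\int b^x\,\nu(dx),\qquad\nu(dx)=Z^{-1}m_x(b^x)^\alpha\mu(dx),$$
where $Z>0$ normalizes $\nu$. Hence every binary patch is well posed.

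For $v\in V$, define
$$S_x=\frac{\langle v,\ell_x\rangle}{m_x}=\langle b^x,v/q\rangle,\qquad\bar S=\int S\,d\nu,\qquad\psi=\int(S_x-\bar S)\,b^x\,\nu(dx)\in V.$$
We have $Db^x[v]=b^x(v/q-S_x)$. Since $\nu(dx)\propto\ell_x^\alpha\,m_x^{1-\bar\alpha}\mu(dx)$, its logarithmic derivative along $v$ is $(1-\bar\alpha)(S_x-\bar S)$. Consequently,
$$Dg\,v=g\,(v/q-\bar S)-\bar\alpha\psi .$$
Using $\partial_2d(b,g)=-b^\alpha\langle b/g,\cdot\rangle$ and $Dg\,v\in V$, we obtain
$$Q(v,v)=Z\langle\psi/g,Dg\,v\rangle=Z\Big(\mathrm{Var}_\nu S-\bar\alpha\sum_i\psi_i^2/g_i\Big).\tag{7}$$

By Cauchy–Schwarz, $\psi_i^2\le g_i\int(S_x-\bar S)^2b_i^x\,d\nu$. So the sum in (7) is at most $\mathrm{Var}_\nu S$. If $\bar\alpha\le1$, then $Q(v,v)\ge0$. By Lemma 1, the symmetric part of $Df(\theta^*)$ is negative semidefinite. This proves sufficiency.

Now suppose $\bar\alpha>1$. Choose $b^0,b^1\in\Delta$ near two different vertices, and probabilities $m_x\propto(b^x)^{-\alpha}$. They arise from $q=m_0b^0+m_1b^1$ and $\ell_x=m_xb^x/q$, and they make $\nu$ uniform. For $v$ with $\langle v,\ell_1\rangle\ne0$, the variance of $S$ is positive and
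$$\frac{\sum_i\psi_i^2/g_i}{\mathrm{Var}_\nu S}=\sum_i\frac{(b_i^1-b_i^0)^2}{2(b_i^1+b_i^0)}.$$
The right side tends to $1$ as the two beliefs approach the vertices. So (7) can be negative, and Lemma 2 gives an unstable scene.

It remains to show that a distance with no unstable three-fixation scene has the form $\kappa_0p^\alpha\mathrm{KL}$. By Lemma 2, we may assume that $Q(v,v)\ge0$ for every sufficiently rare patch.

### C.2 The constraint from rare patches

For the rare patch with nonconstant $r$,
$$Q(v,v)=\delta\langle v,r\rangle\Lambda_\delta(v),\qquad\Lambda_\delta(v)=\big(\partial_2d(b^0,g)-\partial_2d(b^1,g)\big)[Dg\,v].$$
If a product of two linear forms is nonnegative and the first is nonzero, the second is a nonnegative multiple of the first. Hence
$$\Lambda_\delta=0\quad\text{on }V_r:=\{v\in V:\langle v,r\rangle=0\}.\tag{8}$$
Take $r=p/q$, so that $b^1=p$, and let $\delta\to0$ in $Q(v,v)/\delta\ge0$. This gives
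$$\langle v,p/q\rangle\,\partial_2d(p,q)[v]\le0\qquad\text{for all }v\in V.\tag{9}$$

**Lemma 3.** *Let $n\ge3$ and let $O\subset\Delta$ be open. Suppose that $k\in C^3(O\times O)$ vanishes on the diagonal and satisfies (9) in place of $d$. Then there is a $C^1$ function $\kappa$ such that $k(p,\cdot)$ and $\kappa(p)\mathrm{KL}(p\|\cdot)$ have the same Taylor polynomial of degree three at $p$.*

*Proof.* By (9), $\partial_2k$ is a multiple of $\partial_2\mathrm{KL}$ off the diagonal. The small level sets of $\mathrm{KL}(p\|\cdot)$ are smooth spheres of dimension $n-2\ge1$, so they are connected. Thus near $p$, the function $k(p,\cdot)$ depends only on $\mathrm{KL}(p\|\cdot)$.

The ratio $k/\mathrm{KL}^{1/2}$ has a limit along each ray from $p$. This limit is odd in the direction and also independent of it, so it is zero. Next, $k/\mathrm{KL}$ has a limit $\kappa(p)$ independent of the direction. It is a ratio of second derivatives, hence $C^1$. Finally, the limit of $(k-\kappa(p)\mathrm{KL})/\mathrm{KL}^{3/2}$ is again odd and independent of the direction, so it is zero. ∎

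The next lemma uses the cubic asymmetry of the divergence, known as the Amari–Chentsov tensor [12].

**Lemma 4.** *If, in Lemma 3, $k$ is symmetric and $o\in O$, then $\kappa(o)=0$.*

*Proof.* For $q=o+\sigma v$, up to $O(\sigma^4)$,
$$\mathrm{KL}(o\|q)=\tfrac n2\sigma^2|v|^2-\tfrac{n^2}3\sigma^3\sum_iv_i^3,\qquad\mathrm{KL}(q\|o)=\tfrac n2\sigma^2|v|^2-\tfrac{n^2}6\sigma^3\sum_iv_i^3 .$$
The Taylor remainders in Lemma 3 are locally uniform. Comparing cubic terms in $k(o,q)=k(q,o)$ therefore gives
$$D\kappa(o)[v]=-\tfrac n3\,\kappa(o)\sum_iv_i^3\big/|v|^2 .$$
For $v=\mathbf e_i-o$, the right side is $-\frac{n-2}3\kappa(o)$. These $n$ vectors sum to zero, so $\kappa(o)=0$. ∎

Apply (9) and Lemma 3 to the smooth function $d$. We obtain
$$\partial_2d(p,q)=\lambda(p,q)\,\partial_2\mathrm{KL}(p\|q),\qquad\lambda(p,q)=\kappa(p)+O(|p-q|^2),\tag{10}$$
locally uniformly. Here $\lambda\ge0$ is smooth off the diagonal, and $\kappa$ is smooth and positive. Set $\lambda(p,p)=\kappa(p)$.

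### C.3 Separation of variables

Fix a positive nonconstant $r$, and consider the rare patch for $q$ near the slice $\Delta_r=\{q\in\Delta:\langle q,r\rangle=1\}$. Write $\lambda_x=\lambda(b^x,g)$. For small $\delta$ we have $\lambda_0>0$.

The first-order condition for $g$ says that $\sum_xm_x\lambda_x(b^x-g)/g$ is a constant vector. Pairing it with $g$ shows that the constant is zero. Thus
$$g=(1-\gamma)b^0+\gamma b^1,\qquad\gamma=\frac{m_1\lambda_1}{m_0\lambda_0+m_1\lambda_1}\in[0,1).$$
The coefficient $\gamma$ is smooth in $q$, because $g$ is smooth and $b^0\ne b^1$.

For $v\in V_r$ we have $Db^x[v]=b^xv/q$, so $Dg\,v=gv/q+D\gamma[v](b^1-b^0)$. Using the first-order condition again, together with $\langle b^1,v/q\rangle=0$,
$$\Lambda_\delta(v)=\frac{\lambda_1}{m_0}\langle b^1/g,Dg\,v\rangle=\frac{\lambda_1(1-\gamma)}{m_0}\,D\gamma[v]\sum_i\frac{(b_i^1-b_i^0)^2}{g_i}.$$
By (8), $\gamma\,D\gamma[v]=0$. Hence, on any compact segment in $\Delta_r$, the coefficient $\gamma$ is constant for all small $\delta$. Since $\gamma/\delta\to\lambda(qr,q)/\kappa(q)$, this ratio is constant on $\Delta_r$. We conclude that
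$$\lambda(p,q)=\kappa(q)\,M(p/q)\tag{11}$$
for a function $M$ on the open set $\mathcal R=\{r>0:\min_ir_i<1<\max_ir_i\}$. The function $M$ is smooth, because locally one can choose $q\in\Delta_r$ smoothly in $r$.

### C.4 The weight is a monomial

Let $s\in\mathbb R^n$ be nonzero with $\langle q,s\rangle=0$. By (10) and (11),
$$M(\mathbf 1+\sigma s)=\kappa(q+\sigma qs)/\kappa(q)+O(\sigma^2).$$
So $D\log\kappa(q)[qs]$ has the same value for all $q\in\Delta$ orthogonal to $s$.

There is a unique $a(q)\in V$ with $D\log\kappa(q)[v]=\langle a(q),v/q\rangle$ for all $v\in V$. We have just shown that $a(q)-a(q')$ is orthogonal to every $s$ that is orthogonal to both $q$ and $q'$. It therefore lies in $\mathrm{span}(q,q')\cap V=\mathbb R(q-q')$.

For a non-collinear triple of points, the three proportionality factors are equal, because the three differences sum to zero. Since $\dim\Delta\ge2$, any two pairs of points are linked by a chain of such triples. Hence $a(q)=\alpha-\bar\alpha q$ for a constant vector $\alpha$. Integration gives $\kappa(q)=\kappa_0q^\alpha$.

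### C.5 No other factor remains

Now $\lambda(p,q)/\kappa(p)=N(p/q)$, where $N(r)=M(r)r^{-\alpha}$. The one-form $\lambda\,\partial_2\mathrm{KL}$ is exact in $q$. So $\lambda(p,\cdot)$ has zero derivative along the level sets of $\mathrm{KL}(p\|\cdot)$, which means that
$$\sum_ir_i\,\partial_iN(r)\,\frac{v_i}{q_i}=0\qquad(q\in\Delta_r,\ v\in V_r).\tag{12}$$

Suppose that the coordinates of $r\in\mathcal R$ are distinct and different from $1$, and fix $q\in\Delta_r$. Two observations apply.

* The coordinate $v_i$ does not vanish identically on $V_r$. Otherwise $\mathbf e_i\in\mathrm{span}(\mathbf 1,r)$, and two coordinates of $r$ would agree.
* For $i\ne j$, the difference $v_i/q_i-v_j/q_j$ does not vanish identically on $V_r$. Otherwise $\mathbf e_i/q_i-\mathbf e_j/q_j$ would lie in $\mathrm{span}(\mathbf 1,r)$. Being orthogonal to $q$, it would be a multiple of $r-\mathbf 1$, and a third coordinate of $r$ would equal $1$.

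We can therefore choose $v\in V_r$ with all $v_i/q_i$ nonzero and distinct. Apply (12) at $q+\sigma v$. The rational functions $v_i/(q_i+\sigma v_i)$ have distinct poles, so they are linearly independent. Hence $\nabla N(r)=0$, and by continuity this holds throughout $\mathcal R$.

By (10), $N(\mathbf 1+\sigma(r-\mathbf 1))\to1$ as $\sigma\downarrow0$, so $N\equiv1$. Integrating (10) from $q=p$ gives $d=\kappa_0p^\alpha\mathrm{KL}$. Together with C.1, this proves the theorem. ∎

## Appendix D. Proof of Theorem 3

### D.1 One mixture for all embeddings

For $F\in\mathcal F$, put $k_F(p,q)=\frac12|F(p)-F(q)|^2$. These functions are bounded in $C^4(U\times U)$, independently of the dimension $K$. By Arzelà–Ascoli, their closed convex hull $\mathcal K$ in $C^3(U\times U)$ is compact.

Every $k\in\mathcal K$ is symmetric and vanishes on the diagonal. The Hessian of $k(o,\cdot)$ at $o$ has trace at least $L^{-2}$. By Lemmas 3 and 4, $k$ must violate (9). That is, there are $p,q$ in the interior of $U$ and $v\in V$ with
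$$R_{p,q,v}(k):=\langle v,p/q\rangle\,\partial_2k(p,q)[v]>0.$$

Each $R_{p,q,v}$ is a continuous linear functional. By compactness, finitely many of them satisfy $\max_jR_j(k)>0$ on $\mathcal K$. The compact convex set $\{(R_j(k))_j:k\in\mathcal K\}$ is then disjoint from the nonpositive orthant. Strict separation gives probabilities $\pi_j$ and a constant $\gamma_0>0$ such that
$$\sum_j\pi_jR_j(k_F)\ge\gamma_0\qquad\text{for all }F\in\mathcal F.\tag{13}$$

Our scene selects scan path $j$ with probability $\pi_j$. It then runs the scene of Appendix B with that triple's $q$ and $v$, and the rare patch with $r=p/q$. All paths use the same $\epsilon$ and $\delta$. Each triple has $\langle v,r\rangle\neq0$. The update is $f=\sum_j\pi_jf_j$.

### D.2 The update on one scan path

Fix $j$. Below, the constants in $O(\cdot)$ are independent of $F$, $K$, $y$ and $\tau\in[-1,1]$, unless stated otherwise. The two possible targets are
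$$p^1=B(q,e^{\tau c_2}r)=p+O(\epsilon),\qquad p^0=B\big(q,e^{\tau c_2}(\mathbf 1-\delta r)\big)=q+O(\epsilon+\delta).$$
They lie in $U$ when $\epsilon$ and $\delta$ are small. The conditional mean of the embedded target is
$$\bar F=F(p^0)+\delta\langle\beta,r\rangle\big(F(p^1)-F(p^0)\big).$$
The optimal predictor is $G=\bar F$ for square error and $G=\bar F/|\bar F|$ for cosine distance. For cross-entropy it is $G=\bar F$ with $F$ the identity. These are smooth wherever $\beta$ is, so (4) applies.

In each case $\partial_2d(p^0,G)-\partial_2d(p^1,G)=\langle\Xi,\cdot\rangle$. For the first two losses, $\Xi=F(p^1)-F(p^0)$. For cross-entropy, $\Xi=(p^1-p^0)/G$.

Write $\partial_w$ for differentiation in $c_2$ along $w$. In (4), use $\partial_\tau c_2=\epsilon\xi w-A_1$. The term with $A_1$ vanishes because $\mathbb E[e_2\mid y]=0$. Hence
$$f_j=\delta\epsilon\,\mathbb E\big[\xi\,\langle e_2,r\rangle\,\langle\Xi,\partial_wG\rangle\big].$$
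Let $b_2^\pm$ be the posterior given $y$ and $\xi=\pm1$. Then
$$\mathbb E[\xi e_2\mid y]=\tfrac12\mathrm{Var}(\xi\mid y)(b_2^+-b_2^-)=\epsilon(1-\tau)\mathrm{Var}(\xi\mid y)\,(v+O(\epsilon)).$$
Therefore
$$f_j=\delta\epsilon^2(1-\tau)\,\mathbb E\Big[\mathrm{Var}(\xi\mid y)\big(\langle v,r\rangle+O(\epsilon)\big)\langle\Xi,\partial_wG\rangle\Big].\tag{14}$$

The density of $(\xi,y)$ is $\frac12\varphi(y-\tau\xi)(1+O(\epsilon))$. So $\mathbb E\,\mathrm{Var}(\xi\mid y)=(1+O(\epsilon))\,\Omega(\tau)$, where
$$\Omega(\tau)=\int\frac{2\varphi(y-\tau)\varphi(y+\tau)}{\varphi(y-\tau)+\varphi(y+\tau)}\,dy .$$
This function is the same for every $j$. It is continuous and positive on $[-1,1]$.

Finally, $\partial_wy=1/\epsilon$, and (6) gives $\partial_y\chi=2\epsilon(1-\tau)\,\omega_+'\,(w+O(\epsilon))$. Thus
$$\partial_w\beta=(v+O(\epsilon))+2(1-\tau)\,\omega_+'\,(v+O(\epsilon)),$$
$$\partial_w\bar F=\tau\big(DF(q)v+O(\epsilon+\delta)\big)+\delta\langle\partial_w\beta,r\rangle\big(F(p^1)-F(p^0)\big).\tag{15}$$

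### D.3 Square error and cosine distance

For $\eta\le|\tau|\le1$, the derivative $\omega_+'$ is bounded by a constant depending on $\eta$. We allow the error terms here to depend on $\eta$ as well. Then (15) gives
$$\partial_wG=\tau DF(q)v+O(\epsilon+\delta).$$
For cosine distance this also uses $\bar F=F(q)+O(\epsilon+\delta)$ and $DF(q)v\perp F(q)$.

Since $\langle F(p)-F(q),DF(q)v\rangle=-\partial_2k_F(p,q)[v]$, equation (14) yields
$$f(\tau)=\delta\epsilon^2(1-\tau)\Big[-\tau\,\Omega(\tau)\sum_j\pi_jR_j(k_F)+O(\epsilon+\delta)\Big].$$
Multiply by $\tau$ and apply (13). For small $\epsilon$ and $\delta$, chosen independently of $F$,
$$\tau f(\tau)\le-\tfrac12\,\delta\epsilon^2\eta^2\gamma_0\big(\min_{[-1,1]}\Omega\big)(1-\tau).$$
Along a trajectory starting below $1$, the quantity $\tau^2$ therefore decreases at a rate bounded away from zero whenever $|\tau|\ge\eta$. This proves (a).

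### D.4 Cross-entropy

For $0\le\tau\le1$ we have $\omega_+'\ge0$, and $\Xi=r-\mathbf 1+O(\epsilon+\delta)$. By (15),
$$\langle\Xi,\partial_wG\rangle=\tau\big(\langle v,r\rangle+O(\epsilon+\delta)\big)+\delta\big(1+2(1-\tau)\omega_+'\big)\big(\langle v,r\rangle+O(\epsilon)\big)\sum_i\frac{(p_i^1-p_i^0)^2}{G_i}.$$
For small $\epsilon$ and $\delta$, both terms have the sign of $\langle v,r\rangle$ or vanish. The second is bounded away from zero, uniformly in $y$ and $\tau$. By (14), each $f_j$ is at least a positive constant times $1-\tau$.

Since $f$ is smooth near $\tau=1$ and $f(1)=0$, trajectories converge to $1$ exponentially. This proves (b). Take $\varrho$ to be the smaller of the constants from D.3 and D.4. ∎
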